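# The Throughput Cost of Impatience in Tandem Lines with Collaborating Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markovian tandem lines with any number of stations and flexible servers, in which waiting customers abandon at rates proportional to $\theta$. The rate of a team may depend arbitrarily on its members and its station, provided that it increases strictly with each added server. We find the leading term, as $\theta\to0$ and the buffers grow sufficiently fast, of the gap between the capacity of the line and its optimal throughput. The gap is either zero or asymptotic to a positive multiple of $\theta$, $\theta\log(1/\theta)$ or $\sqrt\theta$. The dual of the capacity linear program decides which case occurs, and in each case we characterize the constant by a problem that does not involve $\theta$. In the logarithmic case, this problem is a finite-dimensional convex program. Its solutions describe where optimal policies hold their safety stock, and they lead to explicit policies whose gap is asymptotically within any prescribed factor larger than one of the optimum.

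## 1 Introduction

Flexible servers in a tandem line can move as one team and take a single customer through all stations before starting the next. This is the *expedite policy*. They can also spread out, so that each does the work at which it is best. Spreading out requires customers to wait between stations, and when a waiting customer abandons, the work already done on that customer is lost. We determine how much throughput this costs under an optimal policy, for lines of any length, when abandonment is slow relative to service.

The line has $N\ge2$ stations and $M\ge1$ servers. Station 1 never runs out of work, the intermediate buffers are finite, and blocking occurs after service. Servers may be reassigned at any time and may idle. A team $T\subseteq\{1,\dots,M\}$ at station $j$ serves one customer at exponential rate $\mu_j(T)$. We assume throughout that

$$\mu_j(\emptyset)=0,\qquad \mu_j(T)<\mu_j(T')\quad\text{whenever }T\subsetneq T'.\tag{1}$$

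Each customer waiting for station $k\ge2$ abandons at rate $\theta c_k$, where $c_k>0$. Customers in service do not abandon. This includes the Markovian model of Chatterjee, Andradóttir and Ayhan [7] with positive individual rates $\mu_{ij}$. There, a team of two or more works at rate $\gamma_j\sum_{i\in T}\mu_{ij}$ with $\gamma_j\ge1$.

A linear program gives an upper bound $\lambda$ on the throughput, which we call the *capacity*. Its dual solutions assign *prices* to partly served customers. A server assignment is *efficient* if it creates value at rate $\lambda$ at these prices. The line is *self-starting* if every station is the last staffed station of some efficient assignment. Let $\ell$ be the capacity minus the optimal throughput. We prove the following classification, where $\theta\to0$ and the rates $\mu_j(T)$ and weights $c_k$ are fixed.

| Line | Loss $\ell$ | Result |
|---|---|---|
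| The expedite policy attains $\lambda$ | $0$ | Theorem 2 |
| Any other self-starting line with unique prices | $\sim\kappa_1\theta$ | Theorem 6 |
| Unique prices, not self-starting | $\sim\kappa_2\,\theta\log(1/\theta)$ | Theorem 11 |
| Prices not unique | $\sim\kappa_3\sqrt\theta$ | Theorem 13 |

The smallest buffer size $B$ is assumed to satisfy $B/\log(1/\theta)\to\infty$ in the second and third rows, and $B\sqrt\theta\to\infty$ in the fourth. All three constants are positive and finite. The constant $\kappa_1$ is a minimal holding cost in a line without abandonments, $\kappa_2$ is the value of a convex program in $N-1$ variables, and $\kappa_3$ is the value of a variational problem with a gradient constraint. For two stations and two servers we evaluate all three.

Outside special cases such as generalist servers, optimal policies are known mainly for two stations. Additive rates are treated in [1, 2, 3], synergy in [4, 5], and abandonments in [6]. The closest work is [7], which combines synergy and abandonments. It shows that the expedite policy is optimal for generalists, and that a threshold policy is optimal for two stations and two servers with a common synergistic factor. Capacity programs for general networks with flexible servers appear in [8]. To our knowledge, even the order of $\ell$ had not been determined for general lines.

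The loss due to impatience has also been studied in dynamic matching. Kohlenberg and Gurvich [9] obtain scaling laws for it. He, Wei and Xu [10] prove upper bounds for matching networks that correspond to $O(\theta)$ when the dual solution is unique and stable, and to $O(\sqrt\theta)$ in general. Our results show that in tandem lines unique prices do not suffice for a loss of order $\theta$.

Several of our tools have precedents. Uniqueness of prices is a resource pooling condition in the sense of [11]. Logarithmic safety stocks are used in [12], and exponential Lyapunov functions centered at a logarithmic level in [13]. Our policy in Section 4 uses a smoothed form of the scaled-maximum Lyapunov function of Banerjee, Kanoria and Qian [14]. The problem defining $\kappa_3$ is of the type that arises in singular ergodic control [15], and the idea of mollifying a Bellman inequality is used in [16].

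Section 2 introduces the prices and treats the expedite policy. Sections 3, 4 and 5 establish the other three cases. Section 6 applies the results to lines of specialists, and Section 7 concludes. Proofs of the lemmas are in the Appendix.

## 2 Capacity and the Expedite Policy

The state is $x=(x_2,\dots,x_N)$, where $x_k$ counts the customers who have completed station $k-1$ but not station $k$. Let $e_2,\dots,e_N$ be the unit vectors, and set $e_1=e_{N+1}=0$. A completion at station $j$ adds $b_j=e_{j+1}-e_j$ to the state. Up to scaling, the only linear relation among these vectors is $\sum_jb_j=0$.

We write $|\cdot|$ for the $\ell_1$ norm. Constants $C$, and those implied by $O(\cdot)$, never depend on $\theta$ or on the buffer sizes.

An action $a=(T_1,\dots,T_N)$ is a list of disjoint teams. It *staffs* station $j$ if $T_j\ne\emptyset$. Put

$$r_j(a)=\mu_j(T_j),\qquad d(a)=\sum_jr_j(a)b_j,\qquad q_k(x,a)=x_k-\mathbf 1\{T_k\neq\emptyset\}.$$

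Thus $q_k$ is the number of customers waiting for station $k$. Let $a^j$ assign all servers to station $j$, and let $R_j=r_j(a^j)$.

We call $a$ *available* at $x$ if it staffs no station $k\ge2$ with $x_k=0$. A policy must use available actions and may not staff blocked stations. No station is blocked when $\max_kx_k\le B$. The generator is

$$\mathcal L_af(x)=\mathcal S_af(x)+\theta\sum_kc_kq_k(x,a)[f(x-e_k)-f(x)],$$

where

$$\mathcal S_af(x)=\sum_jr_j(a)[f(x+b_j)-f(x)].$$

The reward rate is $r_N(a)$.

We use the following facts about finite communicating Markov decision processes [17, Chapters 8 and 9]. The optimal gain $g^*$ over all policies does not depend on the initial state and is attained by a stationary deterministic policy. Moreover, there is a function $h$ with $r_N(a)+\mathcal L_ah(x)\le g^*$ for all permitted pairs $(x,a)$.

For a stationary policy, possibly with finite memory, let $(X,A)$ denote the state and action under a stationary distribution. Then $\mathbb E[\mathcal L_Af(X)]=0$ for all $f$, and the throughput is $g=\mathbb E\,r_N(A)$.

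The capacity is

$$\lambda=\max\Big\{\sum_a\alpha_ar_N(a):\ \sum_a\alpha_ad(a)=0,\ \sum_a\alpha_a=1,\ \alpha\ge0\Big\}.$$

Fix an optimal $\alpha$. It satisfies $\sum_a\alpha_ar_j(a)=\lambda$ for every $j$. The expedite policy has throughput $g_e=(\sum_j1/R_j)^{-1}$. Giving weight $g_e/R_j$ to $a^j$ shows that $\lambda\ge g_e>0$. The *loss* of a policy is $\lambda-g$, and $\ell=\lambda-g^*$.

For $v=(v_2,\dots,v_N)$, set $v_1=0$, $v_{N+1}=1$ and $w_j=v_{j+1}-v_j$. Define

$$s_v(a)=\lambda-r_N(a)-v\cdot d(a)=\lambda-\sum_jw_jr_j(a).$$

The set of prices is $V=\{v:s_v(a)\ge0\text{ for all }a\}$. It is nonempty by linear programming duality. For $v\in V$, let

$$\mathcal E_v=\{a:s_v(a)=0\},\qquad \omega_v(x,a)=\sum_kc_kv_kq_k(x,a).$$

The actions in $\mathcal E_v$ are the efficient ones. Each of them staffs at least one station. The next proposition splits the loss into wasted capacity and the value of the customers who abandon.

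**Proposition 1.** *Let $v\in V$. Then $\alpha$ is supported on $\mathcal E_v$ and every $w_j$ is positive. Hence $V$ is a compact convex subset of $(0,1)^{N-1}$. Every stationary policy satisfies*

$$\lambda-g=\mathbb E\,s_v(A)+\theta\,\mathbb E\,\omega_v(X,A).\tag{2}$$

*In particular, $g\le\lambda$ and*

$$P(A\notin\mathcal E_v)\le C(\lambda-g),\qquad \mathbb E|X|\le C\Big(1+\frac{\lambda-g}{\theta}\Big).\tag{3}$$

*Proof.* The first claim holds because $\sum_a\alpha_as_v(a)=0$. Since $\sum_jw_j=1$, some $w_k$ is positive. Suppose $w_j\le0$, and take an action in the support of $\alpha$ that staffs $j$. By (1), moving its team from station $j$ to station $k$ makes $s_v$ negative, a contradiction. Equation (2) is the identity $\mathbb E[\mathcal L_Af(X)]=0$ for $f(x)=v\cdot x$. It implies (3), since there are finitely many actions and $q_k\ge x_k-1$. ∎

**Theorem 2.** *We have $\lambda=g_e$ if and only if*

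$$\sum_j\frac{r_j(a)}{R_j}\le1\quad\text{for every action }a.\tag{4}$$

*In that case the expedite policy is optimal, and $\ell=0$, for all $\theta$ and all buffer sizes.*

*Proof.* Averaging (4) with the weights $\alpha$ gives $\lambda\le g_e$. Conversely, let $\lambda=g_e$ and $v\in V$. The inequalities $s_v(a^j)\ge0$ give $w_j\le g_e/R_j$. Both sides sum to one, so equality holds, and $s_v\ge0$ becomes (4). The last claim follows from $g\le\lambda$. ∎

Two of our upper bounds on $\ell$ use the optimality inequality of a restricted problem. Let $Q_K=\{0,\dots,K\}^{N-1}$. Call $a$ *allowed* at $x\in Q_K$ if $x+b_j\in Q_K$ for every station $j$ that it staffs.

**Lemma 3.** *If $1\le K\le B$ and $\theta K$ is sufficiently small, then there are a number $\ell_K\ge\ell$ and a function $h$ on $Q_K$ such that $h(0)=0$, $|h(x)-h(x')|\le C|x-x'|$, and*

$$r_N(a)+\mathcal L_ah(x)\le\lambda-\ell_K\quad\text{whenever $a$ is allowed at }x.\tag{5}$$

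*The constant $C$ does not depend on $K$.*

In Sections 3 and 4 we assume $V=\{v\}$ and drop the subscript $v$. There is then a $\delta_0>0$ with

$$\max_{a\in\mathcal E}\,p\cdot d(a)\ge\delta_0|p|\quad\text{for all }p.\tag{6}$$

Indeed, if $p\ne0$ and $p\cdot d(a)\le0$ on $\mathcal E$, then $v+tp\in V$ for small $t>0$, which contradicts uniqueness. Compactness of the unit sphere now gives (6).

## 3 Self-Starting Systems

Suppose that $V=\{v\}$ and that the line is self-starting. We first remove the abandonments and the buffer limits, and forbid any waste of capacity.

An *efficient law* is a distribution of $(X,A)$ on $\mathbb Z_+^{N-1}\times\mathcal E$ under which $A$ is available at $X$ and $\mathbb E[\mathcal S_Af(X)]=0$ for every finitely supported $f$. Define

$$\kappa_1=\inf\{\mathbb E\,\omega(X,A):\ (X,A)\text{ has an efficient law}\}.$$

Averaging the rates over the conditional law of $A$ given $X$ produces a Markov chain with bounded rates, for which the law of $X$ is invariant. Hence every efficient law is a mixture of efficient laws carried by single positive recurrent classes.

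An *efficient step* is a transition $x\to x+b_j$ such that some efficient action available at $x$ staffs $j$. The next two lemmas show that efficient actions can stabilize the line and can steer it to any recurrent class.

**Lemma 4.** *There are a Lipschitz function $f$ on $\mathbb Z_+^{N-1}$ with $f(x)\ge|x|$, a constant $\delta_1>0$, and an available efficient action $a(x)$ for each $x$, such that $\mathcal S_{a(x)}f(x)\le-\delta_1$ outside a finite set.*

**Lemma 5.** *A state that has positive probability under an efficient law can be reached from every state by efficient steps.*

**Theorem 6.** *Suppose that the prices are unique, the line is self-starting, and $B/\log(1/\theta)\to\infty$. Then $\ell/\theta\to\kappa_1<\infty$. If (4) fails, then $\kappa_1>0$.*

*Proof.* **Step 1: $\ell=O(\theta)$.** Take $f$ and $a(x)$ from Lemma 4. For a sufficiently small fixed $\zeta>0$, outside a finite set,

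$$\mathcal S_{a(x)}f^2\le-2\delta_1f+C,\qquad \mathcal S_{a(x)}e^{\zeta f}\le-\tfrac12\zeta\delta_1e^{\zeta f}.$$

Let $K=\lceil 3\zeta^{-1}\log(1/\theta)\rceil$. On $Q_K$ the total abandonment rate is $o(1)$, and $\omega\le Cf$. Hence there are a constant $C_1$ and a finite set $F$, both independent of $\theta$, such that $\Psi=C_1f^2+\theta e^{\zeta f}$ satisfies

$$\omega(x,a(x))+\mathcal L_{a(x)}\Psi(x)<0\quad\text{for }x\in Q_K\setminus F\tag{7}$$

when $\theta$ is small.

Take $h$ from Lemma 3 and put $\phi(x)=(v\cdot x-h(x))/\theta$. For allowed efficient actions, (5) reads

$$\ell_K/\theta\le\omega(x,a)+\mathcal L_a\phi(x).\tag{8}$$

Let $\hat x$ maximize $\phi-\Psi$ over $Q_K$. We have $|\phi|\le CK/\theta$, whereas $\Psi\ge\theta^{-2}$ at states with a coordinate equal to $K$. Comparison with $x=0$ shows that all coordinates of $\hat x$ are below $K$. So $a=a(\hat x)$ is allowed at $\hat x$, and maximality gives

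$$0\le\ell_K/\theta\le\omega(\hat x,a)+\mathcal L_a\Psi(\hat x).$$

By (7), $\hat x\in F$. The right side is therefore bounded, and $m=\limsup\ell_K/\theta$ is finite.

**Step 2: $m\le\kappa_1$.** Subtract a constant from $\phi$ so that $\phi(\hat x)=0$. Then $\phi\le\Psi$. Choose a subsequence along which $\ell_K/\theta\to m$, $\hat x$ is constant, and $\phi$ converges pointwise to a function $\phi_0\le C_1f^2$, possibly with values $-\infty$.

At a state where $\phi_0$ is finite, the abandonment term in (8) has nonpositive upper limit. Thus

$$m\le\omega(x,a)+\mathcal S_a\phi_0(x)\tag{9}$$

for every available efficient $a$. In particular, finiteness of $\phi_0$ is preserved by efficient steps.

Consider an efficient law with $\mathbb E\,\omega<\infty$ that is carried by one recurrent class. Since $\phi_0(\hat x)=0$, Lemma 5 shows that (9) holds on this class. Start the associated chain at a state $y$ of the class. Let $\tau$ be its return time to $y$, and let $\sigma_n$ be the first time at which $|X|=n$, where $n$ is large. Dynkin's formula at $\tau\wedge\sigma_n$ gives

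$$m\,\mathbb E[\tau\wedge\sigma_n]\le\mathbb E\int_0^\tau\omega\,dt+Cn^2P(\sigma_n<\tau).$$

Departures occur at rate at most $R_N$. After $\sigma_n$, the expected cost accumulated before $|X|$ falls to $n/2$ is therefore at least $n^2/C$. Consequently,

$$n^2P(\sigma_n<\tau)\le C\,\mathbb E\Big[\mathbf 1\{\sigma_n<\tau\}\int_0^\tau\omega\,dt\Big]\to0.$$

It follows that $m\le\mathbb E\int_0^\tau\omega\,dt/\mathbb E\tau$, which is the stationary cost. Hence $m\le\kappa_1$.

**Step 3: the lower bound.** By Step 1 and (3), optimal policies have $\mathbb E|X|=O(1)$ and $P(A\notin\mathcal E)\to0$. Their stationary laws are tight, and every limit is an efficient law. Fatou's lemma and (2) give $\kappa_1\le\liminf\ell/\theta$. So $\ell/\theta\to\kappa_1$, and some efficient law attains $\kappa_1$.

**Step 4: positivity.** Suppose $\kappa_1=0$. Under a minimizing law nobody waits, so $X_k\le1$ and every occupied station is staffed. If two stations $i<j$ were staffed with positive probability, successive completions at $i,\dots,j-1$ would lead, within the support, to a state with $x_j=2$. Thus only one station is staffed at a time, and $\sum_j\mathbb E\,r_j(A)/R_j\le1$.

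The support is finite, so $\mathbb E\,d(A)=0$. Together with efficiency, this gives $\mathbb E\,r_j(A)=\lambda$ for all $j$. Hence $\lambda\le g_e$, and (4) holds. ∎

## 4 Systems that Require Safety Stock

Now suppose that $V=\{v\}$ and that the line is not self-starting. Such a line cannot recover from every shortage of customers without wasting capacity. It must hold enough customers to make shortages rare.

For $p=(p_2,\dots,p_N)$, set $p_1=p_{N+1}=0$ and define

$$H_a(p)=\sum_jr_j(a)\big(e^{p_j-p_{j+1}}-1\big),\qquad H(p)=\min_{a\in\mathcal E}H_a(p).$$

Note that $\mathcal S_ae^{-p\cdot x}=H_a(p)e^{-p\cdot x}$. Let

$$\mathcal P=\{p\ge0:\ p\ne0,\ H(p)\ge0\},\qquad Z=\{z\ge0:\ p\cdot z\ge1\text{ for all }p\in\mathcal P\},$$

and consider the convex program

$$\kappa_2=\min_{z\in Z}\sum_kc_kv_kz_k.\tag{10}$$

**Lemma 7.** *There is a $\rho_0>0$ such that $H(p)<0$ for $0<|p|\le\rho_0$. The set $\mathcal P$ is nonempty, the minimum in (10) is attained, and $0<\kappa_2<\infty$.*

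Write $\Lambda=\log(1/\theta)$. We first show that a policy with small loss must keep its queues in approximately $\Lambda Z$.

**Proposition 8.** *Consider stationary policies with loss $O(\theta\Lambda)$, for any buffer sizes. For every $p\in\mathcal P$ and $\rho\in(0,1)$, we have $P(p\cdot X\le\rho\Lambda)\to0$.*

*Proof.* Call an action *active* if it staffs a station $j$ with $p\cdot b_j\ne0$. Fix $t>1$ with $t\rho<1$. For an active efficient action, $s\mapsto H_a(sp)$ is strictly convex, vanishes at $0$, and is nonnegative at $1$. Hence $H_a(tp)>0$. For an inactive action, $H_a(tp)=0$.

The function $e^{-tp\cdot x}$ is at most one, and abandonments cannot decrease it. Stationarity and (3) give

$$\mathbb E[e^{-tp\cdot X};\,A\text{ active}]\le C\,P(A\notin\mathcal E)=O(\theta\Lambda).$$

Therefore

$$\pi_\theta:=P(A\text{ active},\ p\cdot X\le\rho\Lambda+|p|)=O(\theta^{1-t\rho}\Lambda).$$

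It remains to exclude long periods of inactivity at low values of $p\cdot X$. Choose $j_0$ with $p\cdot b_{j_0}\neq0$, and choose $\xi$ with $\xi\cdot b_j=1$ for all $j\ne j_0$. Put $n=\Lambda^2$ and

$$G(x)=\mathbf 1\{p\cdot x\le\rho\Lambda\}\max\{-n,\min\{\xi\cdot x,n\}\}.$$

Under an inactive action, every completion preserves $p\cdot x$ and raises $\xi\cdot x$ by one, so $\mathcal S_aG\ge0$. If the action is also efficient, $p\cdot x\le\rho\Lambda$, and $|\xi\cdot x|\le n-1$, then $\mathcal S_aG(x)\ge1/C$.

Under an active action, $|\mathcal S_aG|\le Cn$, and $\mathcal S_aG(x)=0$ unless $p\cdot x\le\rho\Lambda+|p|$. Abandonments contribute at most $Cn\theta|x|$ in absolute value. Thus $\mathbb E[\mathcal L_AG(X)]=0$ implies

$$P(p\cdot X\le\rho\Lambda)\le P(A\notin\mathcal E)+P(|\xi\cdot X|>n-1)+Cn(\pi_\theta+\theta\,\mathbb E|X|).$$

Since $\mathbb E|X|=O(\Lambda)$ by (3), every term tends to zero. ∎

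We next construct a policy. Fix $z$ with positive coordinates such that $p\cdot z>1$ for all $p\in\mathcal P$. Let $L=\Lambda+\log\Lambda$, and let $x^\circ$ be $Lz$ rounded up. For small $\delta,\eta>0$, put $p^1=-\delta(1,\dots,1)$ and $p^k=e_k/z_k$ for $k=2,\dots,N$. Define

$$U(x)=\frac1\eta\log\sum_{k=1}^N\exp\big(\eta\,p^k\cdot(Lz-x)\big),$$

and let $a_z(x)$ minimize $H_a(-\nabla U(x))$ over $a\in\mathcal E$.

**Lemma 9.** *One can choose $\delta,\eta,\rho,\beta>0$, independently of $\theta$, such that $U(x)\ge\rho|x-Lz|$ and*

$$\mathcal S_{a_z(x)}e^{U}(x)\le-2\beta e^{U(x)}+C$$

*for all $x$. Moreover, $U$ is Lipschitz uniformly in $\theta$, $U(x^\circ)\le C$, and $U(x)\ge L$ whenever some $x_k=0$.*

The *safety stock policy* $\pi_z$ has two modes.

- In **normal mode**, it uses $a_z(x)$. It stays in this mode as long as $U(x)<L$, and otherwise starts a reset.
- In a **reset**, all servers work as one team. They serve the last nonempty station until the line is empty. They then bring new customers one at a time to stations $N,N-1,\dots,2$ until the state is $x^\circ$, at which point normal mode resumes. An abandonment during a reset restarts it.

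The policy begins with a reset.

**Proposition 10.** *If $B/\Lambda\to\infty$, then the loss of $\pi_z$ is at most $\theta L\sum_kc_kv_kz_k+O(\theta)$.*

*Proof.* By Lemma 9, $a_z(x)$ is available in normal mode, and all states visited after the first reset have $|x|\le CL$. For small $\theta$ there is thus no blocking, and the total abandonment rate is $O(\theta L)$. It follows that $\mathcal L_{a_z(x)}e^U\le-\beta e^U+C$ in normal mode.

Let $\nu$ be the stationary rate at which normal mode is left. Apply stationarity to the function that equals $e^{U(x)}$ in normal mode and $e^{U(x^\circ)}$ during a reset. This gives

$$\beta\,\mathbb E[e^{U(X)};\text{ normal}]+\nu\big(e^L-e^{U(x^\circ)}\big)\le C.$$

Hence $\nu=O(e^{-L})$ and $\mathbb E[|X-Lz|;\text{ normal}]=O(1)$.

An attempt at a reset needs $O(L)$ completions. It takes mean time $O(L)$ and is interrupted with probability $O(\theta L^2)$. A whole reset therefore takes mean time $O(L)$, and

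$$P(\text{reset})=O(Le^{-L})=O(\theta).$$

Consequently $\mathbb E\,s(A)=O(\theta)$ and $\mathbb E|X-Lz|=O(1)$. The claim follows from (2). ∎

**Theorem 11.** *Suppose that the prices are unique, the line is not self-starting, and $B/\log(1/\theta)\to\infty$. Then*

$$\ell\sim\kappa_2\,\theta\log(1/\theta).$$

*Under any optimal stationary policies, the distance from $X/\log(1/\theta)$ to the set of minimizers of (10) tends to zero in probability. For every $\epsilon>0$ there is a $z$ such that $\pi_z$ has loss at most $(1+\epsilon)\ell$ for all small $\theta$.*

*Proof.* Let $z^*$ solve (10). Proposition 10 applies to $z=z^*+t(1,\dots,1)$ for every $t>0$. Hence $\limsup\ell/(\theta\Lambda)\le\kappa_2$.

By (3), the laws of $X/\Lambda$ under optimal policies are tight. Proposition 8, applied to a countable dense subset of $\mathcal P$, shows that every limit $Y$ lies in $Z$ almost surely. Along the corresponding subsequence, (2) and Fatou's lemma give

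$$\liminf\frac{\ell}{\theta\Lambda}\ge\mathbb E\sum_kc_kv_kY_k\ge\kappa_2.$$

Equality must hold throughout, so $Y$ is almost surely a minimizer. The last claim follows by taking $t$ small. ∎

## 5 Balanced Systems

Now suppose that $V$ contains more than one point. This requires an exact balance among the rates. If $w\ne w'$ come from two prices, then $w-w'$ is orthogonal to the rate vector of every action used by $\alpha$. So $(1,\dots,1)$ lies in one of the finitely many proper subspaces spanned by rate vectors.

Let $\mathcal U$ be the set of smooth functions $u$ on $\mathbb R_+^{N-1}$ that have bounded derivatives of orders one to four and satisfy $\nabla u(y)\in V$ for all $y$. Write $\partial_{b_j}=b_j\cdot\nabla$, and define

$$\mathcal Du(y)=\sum_kc_ky_k\,\partial_ku(y)-\frac\lambda2\sum_j\partial_{b_j}^2u(y),\qquad \kappa_3=\sup_{u\in\mathcal U}\ \inf_{y\ge0}\mathcal Du(y).$$

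Put $\varepsilon=\sqrt\theta$. The next lemma shows that, in second-order terms, a policy with small loss behaves as if every station worked at rate $\lambda$.

**Lemma 12.** *Let $u\in\mathcal U$ and $\psi=\partial_{b_j}^2u$. Stationary policies with loss $O(\varepsilon)$ satisfy*

$$\mathbb E[(r_j(A)-\lambda)\psi(\varepsilon X)]=O(\sqrt\varepsilon).$$

**Theorem 13.** *Suppose that the prices are not unique and $B\sqrt\theta\to\infty$. Then $0<\kappa_3<\infty$ and $\ell\sim\kappa_3\sqrt\theta$.*

*Proof.* **Step 1: the upper bound.** Apply Lemma 3 with $K=\min\{B,\lfloor\theta^{-3/4}\rfloor\}$, so that $\theta K\to0$ and $\varepsilon K\to\infty$. Let $m=\limsup\ell_K/\varepsilon\in[0,\infty]$, and set $u_\theta(y)=\varepsilon h(\lfloor y/\varepsilon\rfloor)$.

We have $|u_\theta(y)-u_\theta(y')|\le C(|y-y'|+\varepsilon)$. So there is a subsequence along which $\ell_K/\varepsilon\to m$ and $u_\theta$ converges locally uniformly to a Lipschitz function $u_0$.

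For $y$ in a compact subset of the open orthant and small $\theta$, all actions are allowed at $\lfloor y/\varepsilon\rfloor$. Inequality (5) becomes

$$r_N(a)+\sum_jr_j(a)\frac{u_\theta(y+\varepsilon b_j)-u_\theta(y)}{\varepsilon}-\sum_kc_ky_k[u_\theta(y)-u_\theta(y-\varepsilon e_k)]\le\lambda-\ell_K+O(\varepsilon^2).\tag{11}$$

The last sum is $O(\varepsilon)$. Passing to the limit in the sense of distributions gives $r_N(a)+\nabla u_0\cdot d(a)\le\lambda$ for every $a$. That is, $\nabla u_0\in V$ almost everywhere.

Next, average (11) with the weights $\alpha$, cancel $\lambda$, and divide by $\varepsilon$:

$$\frac{\ell_K}{\varepsilon}\le\sum_kc_ky_k\frac{u_\theta(y)-u_\theta(y-\varepsilon e_k)}{\varepsilon}-\frac{\lambda}{\varepsilon^2}\sum_j[u_\theta(y+\varepsilon b_j)-u_\theta(y)]+O(\varepsilon).$$

Integrate against a nonnegative smooth function $\varphi$ with compact support in the open orthant, and move the differences onto the test function. Because $\sum_jb_j=0$, we have, uniformly in $y$,

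$$\varepsilon^{-2}\sum_j[\varphi(y-\varepsilon b_j)-\varphi(y)]\to\tfrac12\sum_j\partial^2_{b_j}\varphi(y).$$

It follows that $m<\infty$ and that $\mathcal Du_0\ge m$ as distributions.

Finally, let $\chi$ be a smooth probability density with compact support in $(0,\delta)^{N-1}$, and set $u(y)=\int u_0(y+y')\chi(y')\,dy'$. Since $V$ is convex, $u\in\mathcal U$. Since $0\le\partial_ku_0\le1$, we have $\mathcal Du\ge m-\delta\sum_kc_k$. Letting $\delta\to0$ gives $\kappa_3\ge m\ge\limsup\ell/\varepsilon$.

**Step 2: the lower bound.** By Step 1 and (3), optimal policies have loss $O(\varepsilon)$ and $\mathbb E|X|=O(1/\varepsilon)$. Fix $u\in\mathcal U$ and put $Y=\varepsilon X$. Stationarity for $f(x)=u(\varepsilon x)/\varepsilon$ and Taylor's formula give

$$\mathbb E[\nabla u(Y)\cdot d(A)]=\varepsilon\,\mathbb E\Big[\sum_kc_kY_k\partial_ku(Y)-\frac12\sum_jr_j(A)\partial^2_{b_j}u(Y)\Big]+O(\varepsilon^2).$$

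Since $\nabla u(Y)\in V$, the left side is at most $\lambda-\mathbb E\,r_N(A)=\ell$. By Lemma 12, the right side equals $\varepsilon\,\mathbb E\,\mathcal Du(Y)+O(\varepsilon^{3/2})$. Hence $\liminf\ell/\varepsilon\ge\kappa_3$. Together with Step 1, this proves that $\ell/\varepsilon\to\kappa_3=m<\infty$.

**Step 3: positivity.** Choose $v$ and $\xi\ne0$ with $v\pm\xi\in V$, and take $u(y)=v\cdot y-\log\cosh(\xi\cdot y)$. Then $u\in\mathcal U$. The coordinates of points of $V$ are bounded away from zero, so

$$\mathcal Du(y)\ge\frac{|y|}{C}+\frac{\lambda\sum_j(\xi\cdot b_j)^2}{2\cosh^2(\xi\cdot y)}.$$

The right side has a positive infimum. ∎

Theorems 2, 6, 11 and 13 cover every line satisfying (1). They also show that the condition of Theorem 2 cannot be weakened.

**Corollary 14.** *The expedite policy is optimal for all $\theta>0$ and all buffer sizes if and only if (4) holds.*

*Proof.* Sufficiency is Theorem 2. If (4) fails, take $B=\lceil1/\theta\rceil$. Then $g^*\to\lambda>g_e$. ∎

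For two stations and two servers with a common synergistic factor, (4) is the bound on that factor in [7, Proposition 9(ii)].

## 6 Systems with Specialist Servers

Let $M=N$ and $c_k=1$ for all $k$. Let $a^0$ assign server $j$ to station $j$, where it works at rate $m_j$. Suppose that full specialization is the only competitive alternative to full collaboration, in the sense that

$$\sum_j\frac{m_j}{R_j}>1,\qquad \sum_j\frac{r_j(a)}{R_j}<1\quad\text{for }a\notin\{a^0,a^1,\dots,a^N\}.\tag{12}$$

For the two-station, two-server model of [7] with positive rates, $\mu_{11}\mu_{22}\ge\mu_{12}\mu_{21}$ and any $\gamma_1,\gamma_2\ge1$, condition (12) holds whenever (4) fails.

For an example with any $N$, choose ratios $m_j/R_j$ whose sum exceeds one while the sum of any $N-1$ of them is below one. Let an incomplete team at station $j$ work at a rate close to $m_j$ if it contains server $j$, and at a rate close to zero otherwise.

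The next proposition shows that the order of the loss depends only on where the fastest specialists stand.

**Proposition 15.** *Assume (12) and $B\sqrt\theta\to\infty$, and let $\bar m=\max_jm_j$. Then*

$$\frac1\lambda=\frac1{\bar m}+\sum_j\frac{1-m_j/\bar m}{R_j}.$$

*(i) If $m_j=\bar m$ only for $j=N$, then $\ell\sim\kappa_1\theta$ with $\kappa_1>0$.*

*(ii) If $m_j=\bar m$ only for $j=i<N$, let $m'=\max_{j>i}m_j$. Then*

$$\ell\sim\frac{1-\lambda\sum_{j>i}1/R_j}{\log(m_i/m')}\;\theta\log(1/\theta).$$

*Under optimal stationary policies, $X/\log(1/\theta)\to e_{i+1}/\log(m_i/m')$ in probability.*

*(iii) If the maximum is attained more than once, then $\ell\sim\kappa_3\sqrt\theta$ with $\kappa_3>0$.*

*Proof.* Every price satisfies $w_j\le\lambda/R_j$. By (12), only $a^0,\dots,a^N$ can be efficient. Since $\lambda>g_e$, the actions $a^1,\dots,a^N$ are not all efficient. Hence $\alpha_{a^0}m_j+\alpha_{a^j}R_j=\lambda$ for all $j$, with some $\alpha_{a^j}=0$. This forces $\alpha_{a^0}=\lambda/\bar m$ and gives the formula for $\lambda$.

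The prices are therefore exactly those $w\ge0$ with $\sum_jw_j=1$ and $w_j\le\lambda/R_j$, where equality holds whenever $m_j<\bar m$. For such $w$, the formula for $\lambda$ makes $a^0$ efficient automatically. If several stations attain $\bar m$, one of them has $w_j<\lambda/R_j$, and weight can be moved to it from another. This proves (iii).

Otherwise the prices are unique, and the efficient actions are $a^0$ and the $a^j$ with $j\ne i$, where $m_i=\bar m$. The line is self-starting exactly when $i=N$. This proves (i).

For $i<N$, the conditions $p\ge0$ and $H_{a^j}(p)\ge0$ for $j\ne i$ say that

$$p=\sum_{j>i}t_jp^{(j)}\ \text{ with }t_j\ge0,\qquad\text{where }p^{(j)}=\log(m_i/m_j)\,(e_{i+1}+\dots+e_j).$$

The function $H_{a^0}$ is strictly convex and vanishes at $0$ and at every $p^{(j)}$. So each $p^{(j)}$ lies in $\mathcal P$, and $\sum_jt_j\ge1$ throughout $\mathcal P$. Thus $Z$ consists of the $z\ge0$ with

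$$z_{i+1}+\dots+z_j\ge\frac1{\log(m_i/m_j)}\quad\text{for all }j>i.$$

Since $v_k$ increases strictly in $k$, the unique minimizer of (10) is $e_{i+1}/\log(m_i/m')$. Finally, $v_{i+1}=1-\lambda\sum_{j>i}1/R_j$. ∎

In case (ii), the safety stock sits directly after the fastest specialist. This is so even when the station that determines its size is much further downstream.

For two stations the other two constants are explicit as well.

**Proposition 16.** *In Proposition 15, let $N=2$. If $m_1<m_2$, then*

$$\kappa_1=\frac{\lambda^2m_1}{R_1m_2(m_2-m_1)}.$$

*If $m_1=m_2=m$, put $v_-=1-m/R_2$ and $v_+=m/R_1$. Then $\kappa_3=v_-s\sqrt m$, where $s>0$ is the unique solution of*

$$e^{-s^2/2}+s\int_0^se^{-t^2/2}\,dt=\frac{v_+}{v_-}.$$

*Proof.* In the first case $v_2=\lambda/R_1$ and $\mathcal E=\{a^0,a^1\}$. Under an efficient law, flow balance gives $P(A=a^0)=\lambda/m_2$ and

$$m_2P(X=x+1,A=a^0)\ge m_1P(X=x,A=a^0),\qquad x\ge1.$$

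Given $A=a^0$, the number waiting therefore dominates a geometric variable with mean $m_1/(m_2-m_1)$. The resulting bound on $\mathbb E\,\omega$ is attained by using $a^1$ only at $x=0$.

In the second case $\lambda=m$, $V=[v_-,v_+]$ and $\mathcal Du=yu'-mu''$. The left side of the equation for $s$ increases from $1$ to $\infty$, so $s$ is well defined. Put $y^*=s\sqrt m$, $\kappa=v_-y^*$ and $G(y)=e^{-y^2/(2m)}$. For $u\in\mathcal U$,

$$\int_0^{y^*}G\,\mathcal Du\,dy=m[u'(0)-u'(y^*)G(y^*)]\le m[v_+-v_-G(y^*)]=\kappa\int_0^{y^*}G\,dy.$$

Hence $\kappa_3\le\kappa$.

Conversely, solve $\mathcal Du=\kappa$ on $[0,y^*]$ with $u'(0)=v_+$. The same identity gives $u'(y^*)=v_-$, and so $u''(y^*)=0$. Since $(Gu')'=-\kappa G/m<0$, we have $u'>0$ on this interval. Then $(Gu'')'=Gu'/m>0$, so $u''\le0$ and $u'\in V$. Extend $u$ by setting $u'=v_-$ beyond $y^*$, where $\mathcal Du=v_-y\ge\kappa$. Mollifying as in Theorem 13 gives $\kappa_3\ge\kappa$. ∎

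## 7 Conclusion

For Markovian lines with strictly increasing team rates and sufficiently large buffers, we found the leading term of the throughput lost to slow abandonment. If full collaboration attains the capacity, impatience costs nothing. Otherwise the cost is of order $\theta$, $\theta\log(1/\theta)$ or $\sqrt\theta$. It depends on whether the prices are unique and, if they are, on whether efficient actions can refill an empty line.

Apart from the expedite case, the results are asymptotic and do not identify an optimal policy for a fixed $\theta$. In general, $\kappa_1$ and $\kappa_3$ are given by optimization problems and not by closed formulas. We constructed explicit policies approaching the optimal constant only in the logarithmic case. Doing the same for balanced lines remains open.

## References

1. Andradóttir, S., Ayhan, H., & Down, D. G. (2001). Server assignment policies for maximizing the steady-state throughput of finite queueing systems. *Management Science*, 47(10).
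2. Andradóttir, S., & Ayhan, H. (2005). Throughput maximization for tandem lines with two stations and flexible servers. *Operations Research*, 53(3).
3. Hasenbein, J. J., & Kim, B. (2011). Throughput maximization for two station tandem systems: A proof of the Andradóttir–Ayhan conjecture. *Queueing Systems*, 67(4).
4. Andradóttir, S., Ayhan, H., & Down, D. G. (2011). Queueing systems with synergistic servers. *Operations Research*, 59(3).
5. Wang, X., Andradóttir, S., & Ayhan, H. (2015). Dynamic server assignment with task-dependent server synergy. *IEEE Transactions on Automatic Control*, 60(2).
6. Andradóttir, S., & Ayhan, H. Optimal server assignment in queues with flexible servers and abandonments. *Stochastic Systems*. doi:10.1287/stsy.2023.0109.
7. Chatterjee, B., Andradóttir, S., & Ayhan, H. (2026). Collaboration versus specialization in service systems with impatient customers. arXiv:2601.15636.
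8. Andradóttir, S., Ayhan, H., & Down, D. G. (2003). Dynamic server allocation for queueing networks with flexible servers. *Operations Research*, 51(6).
9. Kohlenberg, A., & Gurvich, I. (2025). The cost of impatience in dynamic matching: Scaling laws and operating regimes. *Management Science*. doi:10.1287/mnsc.2023.01513.
10. He, S., Wei, Y., & Xu, J. (2026). Longest-queue policies in dynamic matching with abandonments. arXiv:2611.01431.
11. Harrison, J. M., & López, M. J. (1999). Heavy traffic resource pooling in parallel-server systems. *Queueing Systems*, 33.
12. Bell, S. L., & Williams, R. J. (2001). Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy. *Annals of Applied Probability*, 11(3).
13. Neely, M. J. (2006). Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. *IEEE Journal on Selected Areas in Communications*, 24(8).
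14. Banerjee, S., Kanoria, Y., & Qian, P. (2018). Large deviations optimal scheduling of closed queueing networks. arXiv:1803.04959.
15. Hynd, R. (2012). The eigenvalue problem of singular ergodic control. *Communications on Pure and Applied Mathematics*, 65(5).
16. Krylov, N. V. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, 117.
17. Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

## Appendix

*Proof of Lemma 3.* We first connect neighboring states within $Q_K$. Suppose that $x$ and $x\pm e_k$ both lie in $Q_K$, and write

$$e_k=b_1+\dots+b_{k-1},\qquad -e_k=b_k+\dots+b_N.$$

When both $b_{i-1}$ and $b_i$ occur in the relevant sum, require $b_{i-1}$ to come first if $x_i=0$, and $b_i$ to come first otherwise. These requirements orient the edges of a path, so some ordering satisfies all of them. In that order, the at most $N$ steps stay in $Q_K$.

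The decision process on $Q_K$ with the allowed actions is thus communicating. Its policies are feasible in the original line. Its optimal gain is therefore $\lambda-\ell_K$ for some $\ell_K\ge\ell\ge0$, and there is an $h$ satisfying (5) with $h(0)=0$.

Let $D$ be the largest value of $|h(x+e_k)-h(x)|$ within $Q_K$. Applying (5) to $a^j$ gives

$$h(x+b_j)-h(x)\le C(1+\theta KD)\quad\text{whenever }x,\ x+b_j\in Q_K.$$

Summing along the paths above yields $D\le NC(1+\theta KD)$. Hence $D\le2NC$ when $\theta K\le1/(2NC)$. ∎

*Proof of Lemma 4.* For $\eta\in(0,1]$ and $\beta_2,\dots,\beta_N>0$, let

$$f(x)=\sum_k\Big(x_k+\frac{\beta_k}{\eta}e^{-\eta x_k}\Big).$$

Suppose first that all $x_k\ge1$. By (6), choose an efficient action $a(x)$ with $\nabla f\cdot d(a(x))\le-\delta_0|\nabla f|$. Since $\sum_k\beta_ke^{-\eta x_k}\le|\nabla f|+N$, Taylor's formula gives

$$\mathcal S_{a(x)}f\le-\delta_0|\nabla f|+C\eta(|\nabla f|+N),$$

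with $C$ independent of $\eta$ and of the $\beta_k$. Fix $\eta$ so small that the right side is at most $-\delta_0/8$ whenever $|\nabla f|\ge1/2$. For any choice of the $\beta_k$, the latter inequality holds outside a finite set.

Otherwise, let $k$ be the first index with $x_k=0$. Let $a(x)$ be an efficient action whose last staffed station is $k-1$. It is available, it raises $x_k$ at a positive rate, and it does not change later coordinates. Since $(1-e^{-\eta})/\eta\ge1/2$,

$$\mathcal S_{a(x)}f(x)\le-\tfrac12r_{k-1}(a(x))\,\beta_k+C\Big(1+\sum_{i<k}\beta_i\Big).$$

Choosing $\beta_2,\beta_3,\dots$ successively large makes this at most $-1$. ∎

*Proof of Lemma 5.* We first show by induction on $k$ that from any $x$, efficient steps lead to a state that is at least $x+e_k$ in every coordinate. By the induction hypothesis, we can reach a state that is at least $x+e_2+\dots+e_{k-1}$. There, an efficient action with last staffed station $k-1$ is available, and we take the step $b_{k-1}$.

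Let $y$ be the target state. By the above, we can reach some $x\ge y$. Since $y$ is recurrent, there is a nonempty closed path of efficient steps through $y$. Its steps sum to zero, so every $b_j$ occurs in it. The same path can be followed from $x$, because adding customers preserves availability.

If $x_k>y_k$, one occurrence of $b_k$ can be taken twice, since the same action remains available after the first step. The path then ends at $x+b_k\ge y$. Repeating this moves all surplus customers out of the line and ends at $y$. ∎

*Proof of Lemma 7.* By (6), $H(p)\le-\delta_0|p|+O(|p|^2)$ near zero. This gives $\rho_0$ and shows that $\rho_0^{-1}(1,\dots,1)\in Z$.

Let $j$ be a station that is last in no efficient action. Then $j<N$, because $\alpha$ uses station $N$. Put $p_k=(N+1-k)t$ for $k>j$, and $p_k=0$ otherwise. If the last staffed station of $a$ is before $j$, then $H_a(p)=0$. If it is $i>j$, then $H_a(p)\ge r_i(a)(e^t-1)-R_j$. So $p\in\mathcal P$ for large $t$.

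Thus $Z$ is closed, nonempty, and does not contain $0$. The remaining claims follow because every $c_kv_k$ is positive. ∎

*Proof of Lemma 9.* Let $\Delta_0=\{p\ge0:p\cdot z\le1\}$, and let $\Delta_\delta$ be the convex hull of $p^1,\dots,p^N$. By the choice of $z$, $H<0$ on $\Delta_0\setminus\{0\}$. By Lemma 7, $H<0$ on a punctured neighborhood of zero. So $\{H<0\}\cup\{0\}$ is an open set containing the compact set $\Delta_0$. It contains $\Delta_\delta$ for small $\delta$, and we fix such a $\delta$.

The origin is interior to $\Delta_\delta$. Hence, for some $\rho>0$ independent of $\eta$,

$$U(x)\ge\max_kp^k\cdot(Lz-x)\ge\rho|x-Lz|.$$

The first inequality also gives $U(x)\ge L$ when some $x_k=0$.

The function $U$ is convex, $-\nabla U\in\Delta_\delta$, its second derivatives are $O(\eta)$, and $U(Lz)=\eta^{-1}\log N$. In particular, $U$ is Lipschitz and $U(x^\circ)$ is bounded in $\theta$. Convexity gives

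$$|\nabla U(x)|\,|x-Lz|\ge\rho|x-Lz|-\eta^{-1}\log N.$$

So $|\nabla U(x)|\ge\rho/2$ outside the ball of radius $2\log N/(\eta\rho)$ about $Lz$.

Choose $\beta>0$ with $H\le-3\beta$ on $\{p\in\Delta_\delta:|p|\ge\rho/2\}$. This choice does not depend on $\eta$. By Taylor's formula,

$$e^{-U(x)}\,\mathcal S_{a_z(x)}e^U(x)=H(-\nabla U(x))+O(\eta).$$

For a sufficiently small fixed $\eta$, this is at most $-2\beta$ outside the ball. Inside the ball, $e^U$ and $\mathcal S_ae^U$ are bounded uniformly in $\theta$, because $U$ is a fixed function of $x-Lz$. ∎

*Proof of Lemma 12.* Fix $v$ in the relative interior of $V$, and let $\mathcal T$ be the linear span of $V-v$. For $\xi\in\mathcal T$, both $v+t\xi$ and $v-t\xi$ lie in $V$ when $t$ is small. Hence $\xi\cdot d(a)=0$ for all $a\in\mathcal E_v$. Since $\nabla u-v$ takes values in $\mathcal T$, so does $\nabla\psi=\partial^2_{b_j}\nabla u$. Therefore $\nabla\psi\cdot d(a)=0$ for $a\in\mathcal E_v$.

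Fix $k$, let $n=\lceil\varepsilon^{-3/2}\rceil$, and consider $f(x)=\min\{x_k,n\}\,\psi(\varepsilon x)$. Expanding the increments of this product gives

$$\mathcal L_af(x)=(r_{k-1}(a)-r_k(a))\psi(\varepsilon x)+O\Big(\varepsilon+\mathbf 1\{x_k\ge n\}+n\varepsilon\mathbf 1\{a\notin\mathcal E_v\}+n\varepsilon^2+n\varepsilon^3|x|\Big).$$

The last error term accounts for abandonments. By (3), $P(A\notin\mathcal E_v)=O(\varepsilon)$ and $\mathbb E|X|=O(1/\varepsilon)$. So the error has mean $O(\sqrt\varepsilon)$, and stationarity shows that the $N$ numbers $\mathbb E[r_i(A)\psi(\varepsilon X)]$ differ from one another by $O(\sqrt\varepsilon)$.

Their average with the weights $w_i$ is

$$\mathbb E[(\lambda-s_v(A))\psi(\varepsilon X)]=\lambda\,\mathbb E\,\psi(\varepsilon X)+O(\varepsilon),$$

which proves the lemma. ∎
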